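# Pricing Problems under the Nested Logit Model with a Price Ladder that Interleaves the Nests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pricing under the nested logit model when the prices come from a finite set and must follow a given ranking of all products by quality. Davis, Topaloglu and Williamson solve this problem exactly when the products of each nest are consecutive in the ranking. We determine what can be achieved without this condition. Let there be $m$ nests, $n$ products in each nest and $q$ possible prices, and let $K=mnq$. For every fixed $n\ge 2$, we give a polynomial time algorithm with approximation ratio $O((\log K/\log\log K)^{n-1})$. Under the Exponential Time Hypothesis, this ratio is optimal up to a constant factor. Unless P = NP, no constant ratio is attainable even with two products in each nest. When $n$ is part of the input, a single price for all products attains the ratio $mn$, and the ratio $(mn)^{1-\epsilon}$ is NP-hard to attain for every $\epsilon>0$. The lower bounds hold when all nests share any fixed rational dissimilarity parameter in $(0,1)$.

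&nbsp;

A seller who prices a product line works with two structures. The first describes substitution. Under the nested logit model, a customer selects a nest, such as a brand, and then selects a product from that nest. The second describes quality. A price ladder ranks the products and forbids a better product from being cheaper than a worse one. These structures need not line up. If several brands each offer a basic and a premium model, then a ranking by quality may well list all of the basic models before any of the premium ones. In this case, we say that the ladder *interleaves* the nests.

Davis et al. (2017) give exact algorithms for ladders inside nests and between nests. In their Section 3.1, they also handle a ladder through all products, provided that it finishes one nest before starting the next. They close by asking about other quality consistency constraints. An arbitrary ladder through all products looks like a small further step, since the constraint remains a single chain of inequalities. The problem is also easy if we drop either the ladder or the nests.

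In this paper, we show that this step cannot be taken unless P = NP, and we measure how much of the optimal revenue an efficient algorithm can still guarantee. The difficulty has a simple source. A cheap product can draw customers away from an expensive product in its nest, and the remedy is to raise its price. If the nest is consecutive in the ladder, then this price can rise as far as that of the expensive product without affecting any other nest. If the nests are interleaved, then the increase also pushes up the prices of the products ranked in between.

**Main Results and Contributions.** With $m$ nests, $n$ products in each nest and $q$ possible prices, an instance lists $K=mnq$ preference weights. For each fixed $n\ge2$, we show that the best approximation ratio attainable in polynomial time is

$$\Theta\Big(\big(\log K/\log\log K\big)^{n-1}\Big),$$

where the lower bound assumes the Exponential Time Hypothesis (ETH). Thus, each additional product in a nest costs one more factor of $\log K/\log\log K$. Assuming only P $\neq$ NP, we rule out every constant ratio already for $n=2$. When $n$ is part of the input, we show that the ratio $(mn)^{1-\epsilon}$ is NP-hard to attain, although a single price for all products attains the ratio $mn$. The lower bounds hold for every fixed rational dissimilarity parameter in $(0,1)$. We also extend them to the customary preference weights $\exp(\alpha-\beta p)$ with product specific parameters, and to prices on a continuum.

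**Related Literature.** The closest work is Davis et al. (2017), whose model we adopt. Li and Huh (2011) and Gallego and Wang (2014) study unconstrained pricing under the nested logit model. Gallego and Topaloglu (2014) allow finite sets of prices, and Rayfield et al. (2015) give an approximation scheme under price bounds. Pham and Mai (2026) develop a global optimization method that accommodates price orderings, with a worst case bound that is exponential in the number of nests. Hardness results are known for neighboring problems, such as assortment optimization under variants of the nested logit model (Davis et al. 2014) and pricing under mixtures of logit models (Zhu et al. 2026). We are not aware of a published inapproximability result or polylogarithmic guarantee for the problem that we study. Under nonparametric choice models, a ladder tends to make pricing easier; see Aggarwal et al. (2004). Here, the ladder creates the hardness.

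Several of our tools come from earlier work. Geometrically separated prices are a standard way of encoding combinatorial problems; see Briest and Krysta (2007) and Aouad et al. (2018). Chalermsook et al. (2013) use reductions of subexponential size to get tight bounds for pricing under ETH. Combining a two-prover game with a set system goes back to Lund and Yannakakis (1994) and Feige (1998). We get our game by repeating that of Moshkovitz and Raz (2010), as Dinur and Steurer (2014) do. Halperin and Krauthgamer (2003) obtain polylogarithmic gaps by placing copies of a game along a tree. In our algorithm, grouping interactions by the depth at which a decomposition of high degree separates them follows Gamzu and Segev (2010). The guarantee for a single price is of the kind studied by Berbeglia and Joret (2020). Our contributions are the encoding in Section 2.1, the tree construction in Section 2.3 that produces the exponent $n-1$, and the dynamic program in Section 3 that matches it.

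**Organization.** Section 1 formulates the problem and states the two main theorems. Section 2 proves the lower bound, and Section 3 gives the matching algorithm. Section 4 treats large nests, exponential preference weights and continuous prices. Section 5 concludes.

## 1 Problem Formulation

There are $L=mn$ products, which we identify with their *rungs* $1,\ldots,L$ on the ladder. The nests are indexed by $M=\{1,\ldots,m\}$. Nest $i$ consists of a set $N_i$ of $n$ rungs, and $N_1,\ldots,N_m$ is an arbitrary partition of the rungs. Prices come from a set $\Theta$ of $q$ positive numbers. A price vector $p\in\Theta^L$ is *feasible* if $p_1\le p_2\le\ldots\le p_L$.

The preference weight $v_a(p_a)$ of product $a$ is positive and strictly decreasing in its price. Nest $i$ has dissimilarity parameter $\gamma_i\in[0,1]$, and the no purchase option has weight $v_0>0$. We define

$$V_i(p)=\sum_{a\in N_i}v_a(p_a),\qquad F_i(p)=\sum_{a\in N_i}\frac{p_a\,v_a(p_a)}{V_i(p)^{1-\gamma_i}},\qquad \Pi(p)=\frac{\sum_{i\in M}F_i(p)}{v_0+\sum_{i\in M}V_i(p)^{\gamma_i}}. \tag{1}$$

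The function $\Pi$ is the expected revenue from a customer, and $z^*$ denotes its maximum over the feasible price vectors. All data are rational, and the $K=mnq$ preference weights are listed in the input.

Algorithms are deterministic. An algorithm has *ratio* $\rho$ if it returns a feasible $p$ with $\Pi(p)\ge z^*/\rho$. Logarithms are in base two. We assume that $K\ge16$ and write

$$\Lambda=\log K/\log\log K,\qquad r=n-1.$$

The only consequence of ETH (Impagliazzo and Paturi 2001) that we use is that 3SAT on $k$ variables cannot be decided in time $2^{o(k)}$.

**Theorem 1** *Fix $n\ge2$ and a rational $\gamma\in(0,1)$, and consider the instances with $\gamma_i=\gamma$ for all $i\in M$. Unless P = NP, no polynomial time algorithm has a constant ratio. Furthermore, there is a constant $c>0$, depending only on $n$ and $\gamma$, such that under ETH no polynomial time algorithm has ratio $c\,\Lambda^{n-1}$ for all sufficiently large $K$.*

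**Theorem 2** *Fix $n\ge 2$. For arbitrary $\gamma_1,\ldots,\gamma_m\in[0,1]$, there is a polynomial time algorithm with ratio $O(\Lambda^{n-1})$, where the hidden constant depends only on $n$.*

The boundary cases left out of Theorem 1 are easy. If $n=1$, then every nest is consecutive. If $\gamma=1$, then we can merge all nests into one. In both cases, the algorithms of Davis et al. (2017) apply. If $\gamma=0$, then it is optimal to charge the largest price for all products.

## 2 The Lower Bound

In this section, we prove Theorem 1. We first encode a combinatorial problem as a pricing problem, and then construct hard instances of the combinatorial problem.

### 2.1 Connection to a Gate Problem

An instance of the *gate problem* has an ordered list of *sites*. Each site $s$ is either a *target* or a *gate*, and it has a *level* $\ell(s)\in\{1,\ldots,q\}$. There are $m$ *requests*. Request $i$ has a rational weight $w_i>0$, a target $t_i$ and a list of $r$ gates, possibly with repetitions. Each of these gates precedes $t_i$ and has a level smaller than $\ell(t_i)$.

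A *solution* is a nondecreasing integer valued function $x$ on the sites. It *hits* a target $t$ if $x(t)=\ell(t)$, and it *clears* a gate $g$ if $x(g)>\ell(g)$. It *serves* a request if it hits the target and clears all of the gates of the request. We let $W(x)$ be the total weight of the served requests and $W^*$ be the maximum of $W(x)$.

Any single request $i$ is served by the constant solution $\ell(t_i)$. Also, a served request remains served if we truncate $x$ to the range $\{1,\ldots,q\}$. In the next lemma, we represent each request by a nest.

**Lemma 3** *Fix a rational $\gamma\in(0,1)$. There is a constant $C$, depending only on $\gamma$, with the following property. Given a gate instance, we can construct, in time polynomial in its size and $q$, a pricing instance with $m$ nests, $n=r+1$ products in each nest, $q$ prices and $\gamma_i=\gamma$, such that*

*(i) $W^*\le C\,v_0\,z^*$, and*

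*(ii) from any feasible $p$, we can compute in polynomial time a solution $x$ with $v_0\,\Pi(p)\le C\,W(x)$.*

*Proof.* Let $\kappa=\lceil2/\gamma\rceil$ and $\phi(y)=(1+y)^{-\kappa}$. The estimates below only use the facts that $\phi$ is positive and strictly decreasing and that, for $y>0$,

$$\phi(y)\le\min\{1,y^{-2}\},\qquad y\,\phi(y)^\gamma\le\min\{y,1/y\}. \tag{2}$$

Let $B=(mn)^{\lceil1/(1-\gamma)\rceil}$, so that $B\ge n$ and $B^{\gamma-1}\le1/(mn)$. The possible prices are $\Theta=\{B^2,B^4,\ldots,B^{2q}\}$. For request $i$, we choose a power of two $c_i$, possibly with a negative exponent, such that

$$w_i\le c_i^\gamma\,B^{2\ell(t_i)}\le2w_i.$$

Nest $i$ has one product located at $t_i$, and one product located at $g$ for each entry $g$ in its list of gates. At price $\theta$, their respective preference weights are

$$c_i\,\phi\big(\theta/B^{2\ell(t_i)}\big)\qquad\text{and}\qquad B\,c_i\,\phi\big(\theta/B^{2\ell(g)+1}\big).$$

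The ladder orders the products by their sites, with ties broken arbitrarily. We set $v_0=\sum_{i\in M}(1+nBc_i)$. Since $V_i(p)^\gamma\le1+V_i(p)\le 1+nBc_i$, we have

$$\tfrac12\sum_{i\in M}F_i(p)\le v_0\,\Pi(p)\le\sum_{i\in M}F_i(p). \tag{3}$$

We prove both parts with $C=4/\phi(1)$.

For part (i), take an optimal solution $x$ with values in $\{1,\ldots,q\}$, and charge $B^{2x(s)}$ for every product at site $s$. This price vector is feasible. Suppose that request $i$ is served. Its target product has weight $c_i\phi(1)$, and each of its gate products has weight at most $Bc_i\phi(B)\le c_i/B$. Thus $V_i(p)\le2c_i$, and

$$F_i(p)\ge B^{2\ell(t_i)}\,c_i\,\phi(1)\,(2c_i)^{\gamma-1}\ge\phi(1)\,w_i/2.$$

Part (i) follows from (3).

For part (ii), define the level of a price $\theta>0$ as the integer $k$ with $B^{2k-1}<\theta\le B^{2k+1}$. Call nest $i$ *good* if the price of its target product has level $\ell(t_i)$ and the price of each of its gate products has a level larger than that of the corresponding gate.

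We bound the terms of $F_i(p)$ in (1). A product with price $\theta$ and weight $v$ contributes $\theta\,v^\gamma\,(v/V_i(p))^{1-\gamma}\le\theta\,v^\gamma$. By (2) and $\ell(g)<\ell(t_i)$, a product at gate $g$ contributes at most

$$B^{2\ell(g)+1}(Bc_i)^\gamma\le2B^{\gamma-1}w_i.$$

With $y=\theta/B^{2\ell(t_i)}$, the target product contributes at most

$$2w_i\,\min\{y,1/y\}\,\big(v/V_i(p)\big)^{1-\gamma}\le 2w_i.$$

If nest $i$ is not good, then there are two cases. If the price of the target product has the wrong level, then $\min\{y,1/y\}\le1/B$. Otherwise, the product at some gate $g$ has price at most $B^{2\ell(g)+1}$, so that $V_i(p)\ge Bc_i\phi(1)$, while $v\le c_i$. In both cases, the target product contributes at most $2B^{\gamma-1}w_i/\phi(1)$. Adding over all products and using $B^{\gamma-1}\le1/(mn)$, we get

$$\sum_{i\in M}F_i(p)\le2\sum_{i\text{ good}}w_i+\frac{2}{\phi(1)}\max_{i\in M}w_i. \tag{4}$$

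At each site that holds a product of a good nest, pick one such product and let $x(s)$ be the level of its price. These values are nondecreasing because $p$ is feasible, so they extend to a solution. This solution serves the requests of all good nests. We return the better of this solution and a constant solution that serves the heaviest request. Part (ii) follows from (3) and (4). $\square$

By Lemma 3, a pricing algorithm with ratio $\rho$ yields a solution to the gate problem with $W(x)\ge W^*/(C^2\rho)$.

### 2.2 Covering with a Sparse Set

In this section, we construct a covering problem in which either a small set covers everything, or no set covers much more than its own measure.

A *projection game* consists of a bipartite multigraph with sides $A$ and $A'$ and no isolated vertices, a set of labels $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies the edge $e=(u,u')$ if $\pi_e$ maps the label of $u\in A$ to the label of $u'\in A'$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The *$k$-fold repetition* of a game has $k$-tuples as its vertices, edges and labels, and its maps act coordinatewise. We use two published results, the first in a weakened form.

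- **Moshkovitz and Raz (2010, main theorem).** There is an integer $c_0\ge1$ with the following property. Given a 3SAT formula with $Q$ clauses and $\epsilon\in[Q^{-1/c_0},1/2]$, one can construct, in time polynomial in $Q$ and $|\Sigma|$, a projection game with at most $Q^{c_0}$ edges and $\log|\Sigma|\le\epsilon^{-c_0}$. Its value is one if the formula is satisfiable, and at most $\epsilon$ otherwise.
- **Dinur and Steurer (2014, Corollary 1.3).** If a projection game has value at most $\epsilon$, then its $k$-fold repetition has value at most $(4\epsilon)^{k/4}$.

A *covering system* consists of finite sets $U$, $A$ and $\Sigma$, probability measures $\nu$ on $U$ and $\tau$ on $A$, and a measure $\mu_{u\alpha}$ on $U$ of total mass at most one for each $u\in A$ and $\alpha\in\Sigma$. For $S\subseteq U$, we define

$$\operatorname{cov}(S)=\sum_{u\in A}\tau(u)\max_{\alpha\in\Sigma}\mu_{u\alpha}(S).$$

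**Lemma 4** *Given a 3SAT formula with $Q$ clauses and a power of two $h$ with $16^{c_0}\le h\le Q$, we can construct, in time $(2^hQ)^{O(1)}$, a covering system with rational measures, $|U|,|A|\le Q^{O(1)}$ and $|\Sigma|\le2^{O(h)}$, such that*

*(i) if the formula is satisfiable, then some $S\subseteq U$ has $\nu(S)=1/h$ and $\operatorname{cov}(S)=1$, and*

*(ii) otherwise, every $S\subseteq U$ has $\operatorname{cov}(S)\le\nu(S)+1/h$.*

*Proof.* We apply the first result with $\epsilon=h^{-1/c_0}\le1/16$ and repeat the game $k=32c_0$ times. The resulting game has $Q^{O(1)}$ edges, and its labels can be written with $kh$ bits. Its value is one if the formula is satisfiable. Otherwise, its value is at most $(4\epsilon)^{k/4}\le\epsilon^{k/8}=h^{-4}$. We use $A$, $A'$ and $\Sigma$ for this game.

Let $\mathbb F$ be the field whose size is the smallest power of two that is at least $kh^5$, and fix $Z\subseteq\mathbb F$ with $|Z|=|\mathbb F|/h$. Using the bits of a label $\beta$ as coefficients, we get a polynomial $P_\beta$ over $\mathbb F$ of degree less than $kh$. The polynomials of two distinct labels agree on at most a fraction $h^{-4}$ of $\mathbb F$. We define

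$$\mathcal T_\beta=\{y\in\mathbb F^3:y_2P_\beta(y_1)+y_3\in Z\},\qquad f_\beta(y)=h\,\mathbf 1(y\in\mathcal T_\beta)-1.$$

Let $y$ be uniform on $\mathbb F^3$. Conditional on $y_1$, the events $y\in\mathcal T_\beta$ and $y\in\mathcal T_{\beta'}$ each have probability $1/h$. They coincide if $P_\beta(y_1)=P_{\beta'}(y_1)$, and they are independent otherwise. Therefore,

$$\mathbb E_y\{f_\beta^2\}\le h,\qquad\mathbb E_y\{f_\beta f_{\beta'}\}\le h^{-3}\quad\text{for }\beta\ne\beta'. \tag{5}$$

We set $U=A'\times\mathbb F^3$. For a uniform edge $(u,u')$ and an independent uniform $y$, we let $\tau$ be the distribution of $u$ and $\nu$ be the distribution of $(u',y)$. To define $\mu_{u\alpha}$, draw a uniform edge $e=(u,u')$ at $u$, and then a uniform point of $\{u'\}\times\mathcal T_{\pi_e(\alpha)}$. The mass of an edge on which $\pi_e(\alpha)$ is undefined is discarded.

For part (i), take a labeling that satisfies all edges, and let $\beta(u')$ be the label of $u'$. The union of the sets $\{u'\}\times\mathcal T_{\beta(u')}$ has the required properties.

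For part (ii), fix $S$ and give each $u\in A$ a label $\alpha(u)$ that maximizes $\mu_{u\alpha}(S)$. Let $\lambda_{u'}(\beta)$ be the fraction of the edges $e=(u,u')$ at $u'$ with $\pi_e(\alpha(u))=\beta$, so that $\sum_\beta\lambda_{u'}(\beta)\le1$. Labeling each $u'$ with a maximizer of $\lambda_{u'}$ shows that

$$\mathbb E_{u'}\sum_\beta\lambda_{u'}(\beta)^2\le\mathbb E_{u'}\max_\beta\lambda_{u'}(\beta)\le h^{-4}.$$

Taking expectations over $(u',y)$ drawn from $\nu$, the Cauchy–Schwarz inequality and (5) yield

$$\begin{aligned}\operatorname{cov}(S)&=\mathbb E\Big\{\mathbf 1\big((u',y)\in S\big)\sum_\beta\lambda_{u'}(\beta)\,\big(1+f_\beta(y)\big)\Big\}\\&\le\nu(S)+\Big(\mathbb E\Big\{\Big(\sum_\beta\lambda_{u'}(\beta)f_\beta(y)\Big)^2\Big\}\Big)^{1/2}\le\nu(S)+\big(h\cdot h^{-4}+h^{-3}\big)^{1/2}.\end{aligned}$$

The last term is at most $1/h$, since $h\ge2$. $\square$

### 2.3 Accumulating the Gap along a Tree

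In this section, we place a copy of the covering system at every internal node of a tree of depth $h$. Clearing a gate will sacrifice the subtree below it. If the formula is satisfiable, then we can afford to clear a covering set at all $h$ depths. Otherwise, the gain at each depth barely exceeds the sacrifice.

We first describe how a tree determines a list of sites. Consider a rooted tree in which the children of each node are ordered, some nodes carry a gate, and every leaf carries one or more nonempty *blocks* of targets. We traverse the tree depth first. We list the gate of a node on entering the node, and we list the blocks of a leaf, one after another, following its gate if it has one.

The targets receive distinct levels $1,\ldots,q$. Every level in a block is larger than all levels in the earlier blocks, but *inside* a block the levels decrease along the list. The level of a gate is the largest level of a target in its subtree.

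**Lemma 5** *For such a list of sites, the following statements hold.*

*(i) A solution hits at most one target in each block.*

*(ii) A solution that clears a gate hits no target in the subtree of the gate.*

*(iii) Given a set of targets with at most one in each block, some solution hits all of them and clears every gate whose subtree contains none of them.*

*Proof.* Part (i) holds since a solution is nondecreasing while the levels in a block decrease. Part (ii) holds since a gate precedes the targets in its subtree and its level is at least as large as theirs. For part (iii), let $x(s)$ be the level of the first chosen target at or after site $s$, or $q+1$ if there is none. The levels of the chosen targets increase along the list, so $x$ is a solution that hits them. If the subtree of a gate contains no chosen target, then the value of $x$ at the gate is either $q+1$ or a level from a block after this subtree. In both cases, the gate is cleared. $\square$

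We now fix $r\ge1$, take $h\ge r$ and use the covering system of Lemma 4. The nodes of our tree are the strings of length at most $h$ over $U\cup\{*\}$. The children of a node are obtained by appending one symbol, and the child with the symbol $*$ comes last. A node carries a gate if its last symbol is in $U$.

For a leaf $\omega=(\omega_1,\ldots,\omega_h)$, we write $\omega_{<j}=(\omega_1,\ldots,\omega_{j-1})$. We define a probability measure on the leaves by

$$\sigma(\omega)=\prod_{j=1}^h\sigma(\omega_j),\qquad\text{where }\sigma(*)=1/2\text{ and }\sigma(\xi)=\nu(\xi)/2\text{ for }\xi\in U.$$

The leaf $\omega$ carries one block for each $J\subseteq\{1,\ldots,h\}$ with $|J|=r$ and each $u\in A^J$. This block has one target $(\omega,J,u,\alpha)$ for each $\alpha\in\Sigma^J$.

Requests are attached only to the targets with $\omega_j=*$ for all $j\in J$. Such a target has one request for each $\xi\in U^J$. The gates of this request are those of the $r$ nodes $(\omega_{<j},\xi_j)$ for $j\in J$, and its weight is

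$$\sigma(\omega)\prod_{j\in J}\tau(u_j)\,\mu_{u_j\alpha_j}(\xi_j).$$

We omit the requests of weight zero. Since the child $*$ comes last, the gates of a request precede its target and have smaller levels. Thus, we have a valid gate instance. For fixed $r$, its size and the time to construct it are $2^{O(h\log Q)}$.

**Lemma 6** *If the formula is satisfiable, then $W^*\ge\binom hr/2^{r+1}$. Otherwise, $W^*<2$.*

*Proof.* Given a solution and an internal node $\omega'$, let $S(\omega')$ be the set of $\xi\in U$ such that the gate of $(\omega',\xi)$ is cleared. If a target $(\omega,J,u,\alpha)$ with $\omega_j=*$ for all $j\in J$ is hit, then the total weight of its served requests is

$$\sigma(\omega)\prod_{j\in J}\tau(u_j)\,\mu_{u_j\alpha_j}\big(S(\omega_{<j})\big). \tag{6}$$

Suppose that the formula is satisfiable, and let $S$ be as in Lemma 4(i). In each block of each leaf that has no symbol in $S$, choose a target in which every $\alpha_j$ maximizes $\mu_{u_j\alpha_j}(S)$. By Lemma 5(iii), some solution hits these targets and has $S(\omega')\supseteq S$ for every internal node $\omega'$. For a fixed $J$, adding (6) over $u$ and $\omega$ gives at least

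$$2^{-r}\Big(1-\frac1{2h}\Big)^{h-r}\operatorname{cov}(S)^r\ge2^{-r-1}.$$

There are $\binom hr$ choices of $J$, which proves the first statement.

Suppose that the formula is not satisfiable, and take any solution $x$. For an internal node $\omega'$, define

$$\chi(\omega',*)=1+\operatorname{cov}(S(\omega')),\qquad\chi(\omega',\xi)=\mathbf 1(\xi\notin S(\omega'))\quad\text{for }\xi\in U.$$

We claim that the served weight at a leaf $\omega$ is at most $\sigma(\omega)\prod_{j=1}^h\chi(\omega_{<j},\omega_j)$. If $\omega_j\in S(\omega_{<j})$ for some $j$, then this weight is zero by Lemma 5(ii). Otherwise, by Lemma 5(i) and (6), it is at most

$$\sigma(\omega)\sum_{\substack{J\subseteq\{j\,:\,\omega_j=*\}\\|J|=r}}\ \prod_{j\in J}\operatorname{cov}(S(\omega_{<j}))\le\sigma(\omega)\prod_{j\,:\,\omega_j=*}\big(1+\operatorname{cov}(S(\omega_{<j}))\big),$$

and the claim follows. By Lemma 4(ii), every internal node $\omega'$ satisfies

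$$\sum_{\xi\in U\cup\{*\}}\sigma(\xi)\,\chi(\omega',\xi)=\frac{1-\nu(S(\omega'))}2+\frac{1+\operatorname{cov}(S(\omega'))}2\le1+\frac1{2h}.$$

We add the bound in the claim over $\omega_h$, then over $\omega_{h-1}$, and so on. This gives $W(x)\le(1+\frac1{2h})^h\le\exp(1/2)<2$. $\square$

*Proof of Theorem 1.* Given a formula, we construct the gate instance above. If it has no requests, then the formula is not satisfiable. Otherwise, we apply Lemma 3, run the pricing algorithm and recover a solution $x$. Suppose that, whenever the formula is satisfiable, the ratio $\rho$ of the algorithm on the resulting instance satisfies

$$\rho\le\binom hr\Big/\big(2^{r+2}C^2\big). \tag{7}$$

By Lemma 6, we then have $W(x)\ge2$ if and only if the formula is satisfiable. Thus, a polynomial time pricing algorithm decides 3SAT in time $2^{O(h\log Q)}$.

If $\rho$ is a constant, then (7) holds for a large enough constant $h$. The running time is polynomial in $Q$, so P = NP.

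For the second statement, let $h$ be the largest power of two that does not exceed $Q^{1/4}$. Then $\log K=O(h\log h)$, which gives $\Lambda=O(h)$. Every request has weight at most one, so Lemma 6 also shows that $m$, and hence $K$, tends to infinity with $Q$ for satisfiable formulas. Since $\binom hr\ge(h/r)^r$, the ratio $\rho=c\,\Lambda^r$ satisfies (7) for a small enough $c>0$ that depends only on $n$ and $\gamma$. A formula on $k$ variables has $Q=O(k^3)$ distinct clauses, so the running time is $2^{O(k^{3/4}\log k)}$. This contradicts ETH. $\square$

## 3 A Matching Algorithm

In this section, we prove Theorem 2. The algorithm climbs the ladder while remembering only $O(r\log K)$ bits about the prices that it has already chosen.

### 3.1 Connection to Monotone Rewards

For a rung $a$ in nest $i$, let $E_a=\{b\in N_i:b<a\}$, so that $|E_a|\le r$. We define the rewards

$$\psi_a(p)=\frac{p_a\,v_a(p_a)}{\big(v_a(p_a)+\sum_{b\in E_a}v_b(p_b)\big)^{1-\gamma_i}},\qquad\Psi(p)=\sum_{a=1}^L\psi_a(p).$$

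The reward $\psi_a$ depends only on $p_a$ and the prices in $E_a$, and it is nondecreasing in the latter. In the next lemma, we show that it suffices to maximize $\Psi$ above a suitable price floor.

**Lemma 7** *Let $\theta^*$ be the smallest price in $\Theta$ that is at least $z^*$. Suppose that $\hat p$ maximizes $\Psi$ within a factor $\rho$ over the feasible price vectors whose prices are all at least $\theta^*$. Then $\Pi(\hat p)\ge z^*/(1+n\rho)$.*

*Proof.* We first show that $F_i(p)\ge\psi_a(p)$ for every feasible $p$ and $a\in N_i$. Let $y=\sum_{b\in E_a}v_b(p_b)$ and $t=V_i(p)-y\ge v_a(p_a)$. The products in $N_i\setminus E_a$ have prices at least $p_a$, so

$$F_i(p)\ge p_a\,\frac t{t+y}\,(t+y)^{\gamma_i}.$$

The right side is nondecreasing in $t$ and equals $\psi_a(p)$ at $t=v_a(p_a)$, as desired. It follows that $\sum_{i\in M}F_i(p)\ge\Psi(p)/n$.

The price $\theta^*$ exists since $z^*$ does not exceed the largest price. Let $p^*$ be optimal and $\bar p_a=\max\{p_a^*,\theta^*\}$, so that $\bar p$ is feasible. Rearranging $\Pi(p^*)=z^*$ and dropping the negative terms gives

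$$v_0\,z^*=\sum_{i\in M}\sum_{a\in N_i}\frac{(p_a^*-z^*)\,v_a(p_a^*)}{V_i(p^*)^{1-\gamma_i}}\le\sum_{a\,:\,p_a^*\ge\theta^*}\psi_a(p^*)\le\Psi(\bar p),$$

where the last step uses the monotonicity of the rewards. Thus, $\hat F=\sum_{i\in M}F_i(\hat p)$ satisfies $v_0\le n\rho\,\hat F/z^*$. All prices in $\hat p$ are at least $z^*$, so $\sum_{i\in M}V_i(\hat p)^{\gamma_i}\le\hat F/z^*$. Using these two bounds in the denominator of $\Pi(\hat p)$ gives the result. $\square$

We can try each of the $q$ possible floors. In Sections 3.2 and 3.3, we fix a floor and identify the allowed prices with their ranks $1,\ldots,q'$, where $q'\le q$.

### 3.2 Computing the Best Plan

Let $D=\lceil\log K\rceil$. The *parts* of an interval $X$ of integers are obtained by cutting it, from left to right, into intervals of length $\lceil|X|/D\rceil$, the last of which may be shorter. There are at most $D$ parts.

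A *sketch* is a nondecreasing function $f$ from an interval $X$ of rungs to the prices, with two properties. First, $f$ is constant on each part of $X$. Second, for some interval $Y$ of prices, every value of $f$ is either $\min Y$ or the largest element of a part of $Y$. In particular, constant functions are sketches. The number of sketches is at most

$$L^2q^2\binom{2D}D\le K^2\,4^D\le4K^4.$$

A *layer* is a set of sketches whose domains partition the rungs. A *plan* consists of a feasible price vector $p$ and $r$ layers, such that $p_a\ge f(a)$ for every sketch $f$ in these layers and every rung $a$ in its domain. The $r$ sketches whose domains contain $a$ are *active* at $a$.

The *credit* of rung $a$ is the value of $\psi_a$ at the following prices. At rung $a$, we use $p_a$. At each $b\in E_a$, we use the largest value $f(b)$ over the sketches that are active at $a$ and defined at $b$, or the lowest allowed price if there is no such sketch. By the monotonicity of the rewards, the total credit of a plan is at most $\Psi(p)$.

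**Lemma 8** *For fixed $r$, we can find in polynomial time a plan whose total credit is at least half of the largest possible.*

*Proof.* We use a dynamic program over the rungs. A state at rung $a$ is a tuple $(\theta,f_1,\ldots,f_r)$, where each $f_k$ is a sketch defined at $a$ and $\theta$ is a price with $\theta\ge f_k(a)$ for all $k$. The state determines the credit of rung $a$.

A state $(\theta',f_1',\ldots,f_r')$ at rung $a+1$ may follow if $\theta'\ge\theta$ and the following holds for each $k$. If $f_k$ is defined at $a+1$, then $f_k'=f_k$. Otherwise, the domain of $f_k'$ starts at $a+1$. Plans correspond exactly to the sequences of states from rung $1$ to rung $L$ that obey this rule. So, finding the best plan is a longest path problem in an acyclic graph with at most $Lq(4K^4)^r$ nodes. The credits may be irrational, and we replace each one with a rational lower bound that is within a factor of two. $\square$

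### 3.3 Constructing a Good Plan

In this section, we show that some plan retains a large share of the reward of any feasible price vector. We let $d=\lceil\log_DL\rceil+\lceil\log_Dq\rceil$, which is at most $\Lambda+2$.

**Lemma 9** *For every feasible $p$ that uses only allowed prices, some plan has total credit at least $\Psi(p)/(32d+40)^r$.*

*Proof.* We begin by building a tree whose nodes are pairs $(X,Y)$, where $X$ is an interval of rungs and $Y$ is an interval of prices that contains $p_a$ for all $a\in X$. The root consists of all rungs and all allowed prices. A node is a leaf if $|X|=1$ or $|Y|=1$.

At any other node, we label each part of $X$ with the part of $Y$ that contains the price of its last rung. Merging the parts with equal labels, we get consecutive intervals $G_1,\ldots,G_k$ with increasing labels $Y_1,\ldots,Y_k$. Let $H_l$ be the first part of $X$ in $G_l$, and let $T_l=G_l\setminus H_l$. The last rungs of $H_l$ and $G_l$ both have prices in $Y_l$, so all prices in $T_l$ lie in $Y_l$. The children of the node are the pairs $(H_l,Y)$, together with the pairs $(T_l,Y_l)$ for which $T_l$ is nonempty.

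Each step down the tree replaces either $X$ or $Y$ with one of its parts, without enlarging the other. Hence, the depth is at most $d$. The nodes at the same depth have disjoint intervals of rungs.

For each depth $j\in\{0,\ldots,d\}$, we define four layers from the nodes at this depth.

1. Layer $(j,1)$ has, for each leaf $(X,Y)$ with $|X|\ge2$, the constant sketch on $X$ equal to the only price in $Y$. For each internal node and each $l$, it has the constant sketch on $G_l$ equal to the price of the last rung of $H_l$.
2. Layer $(j,2)$ has, for each internal node and each odd $l<k$, the constant sketch on $G_l\cup G_{l+1}$ equal to the price of the last rung of $G_l$.
3. Layer $(j,3)$ is defined in the same way for even $l<k$.
4. Layer $(j,4)$ has one random sketch on $X$ for each internal node $(X,Y)$. We mark each of $G_1,\ldots,G_{k-1}$ independently with probability $1/2$, and we never mark $G_k$. On $G_l$, the sketch equals $\max Y_{l'}$, where $l'\le l$ is the last marked index. If there is no such index, then it equals $\min Y$.

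In each layer, every uncovered rung gets its own sketch, equal to the lowest allowed price. At the last rung of its domain, each of these sketches is at most $p$. Therefore, the pointwise maximum of $p$ and a layer is nondecreasing: this is clear inside each domain, and at the end of each domain the maximum equals $p$. The pointwise maximum of $p$ and any number of these layers is then feasible as well.

We say that a sketch $f$ *resolves* a pair of rungs $b<a$ if it is defined at both and satisfies $f(b)\ge p_b$ and $f(a)\le p_a$. We assign each pair $b<a$ to a layer. Consider the deepest node that contains both rungs, and let $j$ be its depth. If this node is a leaf, then we assign the pair to layer $(j,1)$, which resolves it. Otherwise, let $b\in G_l$ and $a\in G_{l'}$.

- If $l'=l$, then $b\in H_l$ and $a\in T_l$. We assign the pair to layer $(j,1)$, which resolves it.
- If $l'=l+1$, then we assign the pair to layer $(j,2)$ or $(j,3)$ according to the parity of $l$. This layer resolves it.
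- If $l'\ge l+2$, then we assign the pair to layer $(j,4)$. This layer resolves it whenever $G_l$ is marked and $G_{l'-1}$ and $G_{l'}$ are not. Indeed, in this event, $f(b)=\max Y_l\ge p_b$ and $f(a)\le\max Y_{l'-2}<\min Y_{l'-1}\le p_a$.

Let $\mathcal C(a)$ be the set of layers assigned to the pairs $(b,a)$ with $b\in E_a$. This set has at most $r$ of the $4(d+1)$ layers, so it takes at most $(4d+5)^r$ values. It does not depend on the marks. We fix a set $\mathcal C$ such that

$$\sum_{a\,:\,\mathcal C(a)=\mathcal C}\psi_a(p)\ge\Psi(p)/(4d+5)^r.$$

Our plan uses the layers in $\mathcal C$, padded to $r$ layers with layers equal to the lowest allowed price. Its price vector $\tilde p$ is the pointwise maximum of $p$ and these layers.

Consider a rung $a$ with $\mathcal C(a)=\mathcal C$. The conditions in the third case, taken over all $b\in E_a$, prescribe at most $3r$ marks. They are consistent: at any node, the intervals that must be marked precede the two that must not be. Thus, with probability at least $8^{-r}$, every pair $(b,a)$ with $b\in E_a$ is resolved by its assigned layer. In this event, each layer in $\mathcal C$ resolves at least one such pair, so it is at most $p_a$ at rung $a$. Hence $\tilde p_a=p_a$. Moreover, for each $b\in E_a$, some sketch active at $a$ is at least $p_b$ at $b$. So, the credit of $a$ is at least $\psi_a(p)$.

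Credits are nonnegative, so the expected total credit is at least $8^{-r}\,\Psi(p)/(4d+5)^r$. Some outcome of the marks attains this value. $\square$

*Proof of Theorem 2.* For each price floor, we compute the plan of Lemma 8. By Lemma 9, its price vector maximizes $\Psi$ above this floor within a factor $2(32d+40)^r$. We evaluate $\Pi$ within a factor of two at each of these $q$ price vectors and return the best. By Lemma 7, the ratio is at most $2+4n(32d+40)^{n-1}=O(\Lambda^{n-1})$. $\square$

## 4 Extensions

In this section, we let the nests grow, and we show that the lower bounds do not depend on unusual preference weights or on discrete prices.

### 4.1 Nests of Unbounded Size

The next theorem combines Lemma 3 with the classical device of taking lexicographic powers of a graph. We use the result of Zuckerman (2007) that, for every $\epsilon>0$, it is NP-hard to approximate the largest independent set of a graph on $k$ vertices within a factor $k^{1-\epsilon}$.

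**Theorem 10** *Let $n$ be part of the input. Charging the best single price for all products has ratio $mn$. For every fixed rational $\gamma\in(0,1)$ and $\epsilon\in(0,1)$, unless P = NP, no polynomial time algorithm has ratio $(mn)^{1-\epsilon}$ on the instances with $\gamma_i=\gamma$ for all $i\in M$.*

*Proof.* Under an optimal price vector $p^*$, some product $a$ earns at least $z^*/(mn)$. Let $i$ be its nest and $y=v_a(p_a^*)^{\gamma_i}$. By (1), product $a$ is purchased with probability at most $y/(v_0+y)$. If all products have the price $p_a^*$, then some product is purchased with probability at least $y/(v_0+y)$. This proves the first statement.

For the second statement, take a graph on the vertices $\{1,\ldots,k\}$ and let $h=\lceil2/\epsilon\rceil$. We use the tree of strings of length at most $h$ over the vertices, with children in increasing order. Every node other than the root carries a gate, and every leaf carries one target. We also add a dummy leaf as the first child of the root, with a gate and a target.

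Each leaf $\omega$ other than the dummy has one request of weight one. Its gates are those of the nodes $(\omega_{<j},\xi)$, where $j\in\{1,\ldots,h\}$ and $\xi<\omega_j$ is a neighbor of $\omega_j$. We pad this list to length $hk-1$ by repeating the dummy gate. Thus, $m=k^h$ and $n=hk$.

Let $I$ be a largest independent set. Applying Lemma 5(iii) to the leaves in $I^h$ gives $W^*\ge|I|^h$. Conversely, take any solution $x$ and any internal node. The children of this node whose subtrees contain the target of a served request form an independent set. To see this, let $\xi<\xi'$ be adjacent. A served request below $\xi'$ requires the gate of $\xi$ to be cleared, and then no target below $\xi$ is hit, by Lemma 5(ii). Since the tree has depth $h$, one of these independent sets has size at least $W(x)^{1/h}$.

By Lemma 3, a pricing algorithm with ratio $(mn)^{1-\epsilon}$ therefore approximates the largest independent set within the factor

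$$\big(C^2(hk^{h+1})^{1-\epsilon}\big)^{1/h}=O(k^{1-\epsilon/2}).$$

The construction takes polynomial time since $h$ is a constant, so P = NP. $\square$

### 4.2 Exponential Weights and Continuous Prices

We now consider the preference weights $v_a(\theta)=\exp(\alpha_a-\beta_a\theta)$, where the input gives the positive rational numbers $\exp(\alpha_a)$ and $\beta_a$. The prices range over either a given finite set or a given interval, and an algorithm returns rational prices.

**Proposition 11** *In both of these settings, Theorem 1 holds with $m$ in place of $K$, and the lower bound in Theorem 10 holds unchanged.*

*Proof.* In Lemma 3, we use $\phi(y)=\exp(-\kappa y)$. This function satisfies (2), since $\exp(-\kappa y)\le(1+y)^{-\kappa}$, and the resulting preference weights have the required form. For continuous prices, we replace $\Theta$ with the interval $[B^2,B^{2q}]$. This change cannot decrease $z^*$, so part (i) of the lemma continues to hold. The proof of part (ii) applies to arbitrary positive prices. The remaining arguments are unchanged, because $m\le K$ and, as noted in the proof of Theorem 1, $m$ tends to infinity for satisfiable formulas. $\square$

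## 5 Conclusions

The exact algorithms of Davis et al. (2017) rely on a ladder that respects the nests. Without this condition, we showed that no constant ratio is attainable unless P = NP, even with two products in each nest. For every fixed nest size $n\ge2$, we identified the best polynomial time ratio as $\Theta((\log K/\log\log K)^{n-1})$ under ETH. The constants depend on $n$, and the one in the lower bound also depends on the dissimilarity parameter.

These are worst case results. Our hard instances have widely spread prices, small purchase probabilities and very different price sensitivities inside a nest. It remains to be seen how well interleaved ladders can be handled when the prices lie in a bounded range or the products in a nest share a price sensitivity. Also, our algorithm is meant to locate the threshold, and the exponent in its running time grows with $n$. A faster algorithm with the same guarantee would be useful.
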